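\documentclass{scrartcl}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath, amsthm, amssymb}

\newcommand{\norm}[1]{\left\| #1 \right\|}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ul}{\underline}
\newcommand{\ol}{\overline}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\SIP}{\mathrm{SIP}}

\numberwithin{equation}{section}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lm}[thm]{Lemma}
\newtheorem{cond}[thm]{Condition}
\theoremstyle{definition}
\newtheorem{algo}[thm]{Algorithm}
\newtheorem{ex}[thm]{Example}

\title{A short proof of finite termination for two algorithms in convex semi-infinite optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\small \noindent
Schmid and Poursanidis proved that two adaptive discretization algorithms for convex semi-infinite optimization reach a feasible point of any prescribed accuracy in finitely many iterations, although both algorithms discard constraints and solve their subproblems inexactly. We give a short, self-contained proof of both theorems. It rests on one observation: a new constraint that is violated by a fixed amount raises the objective value by a fixed amount, up to a vanishing error, and this cannot happen in every iteration. No convergence analysis of the iterates is needed. The proof also shows that the summability assumption on the solver tolerances can be replaced by convergence to zero.
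\end{abstract}

\section{Introduction}

The subject of this paper is the convex semi-infinite optimization problem
\begin{align} \label{eq:SIP}
\min_{x\in X} f(x) \quad \text{s.t.} \quad g_i(x,y) \le 0 \quad \text{for all } y \in Y \text{ and } i \in I.
\end{align}
Here $X$ is a compact convex set in a normed space, $Y$ is a compact metric space and $I$ is finite. All functions are continuous, $f$ is strictly convex and the $g_i(\cdot,y)$ are convex. For strictly feasible problems of this kind, Schmid and Poursanidis~\cite{ScPo21} introduced a sequential and a simultaneous discretization algorithm. Their main results (Theorems~4.4 and~5.2 of~\cite{ScPo21}) state that, for any $\delta>0$, each algorithm stops after finitely many iterations at a feasible point whose objective value is within $\delta$ of the optimum. The difficulty is that the discretizations are not nested and that the subproblems are not solved exactly.
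\smallskip

Our contribution is a simpler proof of these two theorems. We leave the algorithms unchanged and use no result from~\cite{ScPo21} or from the other works cited below. Our hypotheses are in fact weaker than the original ones: where~\cite{ScPo21} asks for summable tolerances in the discretized problems, we only ask that they tend to zero.
\smallskip

The algorithms combine the adaptive discretization of Blankenship and Falk~\cite{BlFa76} with the restriction of the right-hand side used in~\cite{Mi11, DjMi17}. That inactive constraints can be dropped when the convexity of the objective forces progress is a classical idea, see Topkis~\cite{To70}, Eaves and Zangwill~\cite{EaZa71}, and~\cite{BlFa76}. The growth of a bounded sequence of objective values is also a familiar route to the termination of exchange methods at nearly feasible points~\cite{ZhWuLo10, OkHaFu12}. Our key lemma belongs to this line of arguments. Among later works, the closest is that of Oustry and Cerulli~\cite{OuCe25}. They use duality to bound the smallest constraint violation among the first $k$ iterates, for strongly convex objectives, linear constraints and exactly solved discretized problems in finite dimensions. Bigi and Tomassini~\cite{BiTo26} drop constraints within a different, proximal penalty method. We know of no proof other than the original one that covers the theorems of~\cite{ScPo21} in their generality.
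\smallskip

Let us explain where the savings come from. Both algorithms are built on a core algorithm. In~\cite{ScPo21}, its objective values are first made monotone by adding the accumulated solver errors, which is why these must be summable. Nested subsequences then show that consecutive iterates have common accumulation points and that all accumulation points are feasible. This leads to a convergence theorem for the core algorithm, which is finally combined with the convergence of the optimal values of the restricted problems.

We replace this chain by a weaker statement: the newly added constraints cannot all be violated by a fixed amount (Lemma~\ref{lm:cuts}). To prove it, we compare a fixed gain in the objective with the error of a single iteration, so errors are never added up and no accumulation points are taken. The weaker statement suffices even for the simultaneous algorithm, because we compare its two iterates directly with each other. A single late iteration with a nearly feasible lower iterate already closes the gap between them (Lemma~\ref{lm:compare}). Two elementary devices are taken over from~\cite{ScPo21}, namely a short step from one iterate towards the next (Lemma~3.3 there) and a convex combination with a strictly feasible point (Proposition~2.4 there).
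\smallskip

Our notation largely follows~\cite{ScPo21}. We put
\begin{align*}
g(x,y) := \max_{i\in I} g_i(x,y) \qquad \text{and} \qquad G(x) := \max_{y\in Y} g(x,y).
\end{align*}
For $\eps \ge 0$ and $Z \subset Y$, the problem of minimizing $f$ over
\begin{align*}
F_{-\eps}(Z) := \{x\in X: g(x,y) \le -\eps \text{ for all } y \in Z\}
\end{align*}
is called $\SIP_{-\eps}(Z)$, so that~\eqref{eq:SIP} is $\SIP_0(Y)$. A $\beta$-approximate solution of $\SIP_{-\eps}(Z)$ is a point $x\in F_{-\eps}(Z)$ with $f(x) \le f(z)+\beta$ for all $z \in F_{-\eps}(Z)$. The modulus of continuity of $f$ is $\omega_f(s) := \sup\{|f(a)-f(b)|: a,b\in X,\ \norm{a-b}\le s\}$.

\section{Preliminaries}

The assumptions on the problem data are those of~\cite{ScPo21}.

\begin{cond} \label{cond:data}
The sets $X$, $Y$, $I$ are non-empty, $X$ is compact and convex in a normed space, $Y$ is a compact metric space and $I$ is finite. The function $f: X\to\R$ is continuous and strictly convex. Each $g_i: X\times Y\to\R$ is continuous, and convex in its first argument.
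\end{cond}

Under this condition, $g$ is continuous, $g(\cdot,y)$ and $G$ are convex, and $\omega_f(s)\searrow 0$ as $s\searrow 0$. Problem~\eqref{eq:SIP} is strictly feasible if some point of $X$ satisfies all its constraints strictly. As the maximum defining $G$ is attained, this means that
\begin{align} \label{eq:slater}
F_{-\eps^*}(Y) \ne \emptyset
\end{align}
for some $\eps^*>0$. In that case $\SIP_{-\eps}(Z)$ is feasible for all $\eps\in[0,\eps^*]$ and all $Z\subset Y$. The following lemma compares its approximate solutions with nearly feasible points of~\eqref{eq:SIP}.

\begin{lm} \label{lm:compare}
Let Condition~\ref{cond:data} and~\eqref{eq:slater} hold, and let $\eps,\eta\ge 0$ with $\eps+\eta\le\eps^*$. If $\hat{x}$ is a $\beta$-approximate solution of $\SIP_{-\eps}(Z)$ for some $Z\subset Y$, then every $x\in X$ with $G(x)\le\eta$ satisfies
\begin{align*}
f(\hat{x}) \le f(x) + \omega_f\big(\diam X\cdot(\eps+\eta)/\eps^*\big) + \beta.
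\end{align*}
\end{lm}

\begin{proof}
Take $s\in F_{-\eps^*}(Y)$ and put $t := (\eps+\eta)/\eps^*$ and $z := (1-t)x+ts$. By convexity, $G(z) \le \eta - t\eps^* = -\eps$. Hence $z\in F_{-\eps}(Z)$ and $f(\hat{x})\le f(z)+\beta$. Since $\norm{z-x}\le t\diam X$, the claim follows.
\end{proof}

\section{Termination of the core algorithm}

This section recalls the core algorithm of~\cite{ScPo21} and proves the one fact about it that the main theorems require.

\subsection{Core algorithm}

All algorithms below depend on tolerances $\ol{\delta}_k, \ul{\delta}_{k,i}\in[0,\infty)$ for $k\in\N_0$ and $i\in I$, and on a parameter $\rho\in[0,\infty]$. We write $\ul{\delta}_k := \max_{i\in I}\ul{\delta}_{k,i}$. The algorithms share two operations.

The first is the \emph{feasibility test} of a point $x\in X$ in iteration $k$. For each $i\in I$, it computes a point $y_i\in Y$ that maximizes $g_i(x,\cdot)$ up to an error of at most $\ul{\delta}_{k,i}$. The point $x$ \emph{passes} if $g_i(x,y_i)\le-\ul{\delta}_{k,i}$ for all $i\in I$, and it \emph{fails} otherwise. In both cases the test returns a \emph{strongest violator} $y$, that is, one of the $y_i$ for which $g_i(x,y_i)$ is largest. Thus
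\begin{align} \label{eq:test}
G(x) \le \max_{i\in I}\big(g_i(x,y_i)+\ul{\delta}_{k,i}\big) \le g(x,y)+\ul{\delta}_k,
\end{align}
and $x$ passes exactly when the middle term is at most $0$. So a point that passes is feasible for~\eqref{eq:SIP}, and a point that fails satisfies $g(x,y)>-\ul{\delta}_k$.

The second operation is the \emph{update} of a discretization $Z$. It adds $y$ and discards the constraints whose slack at $x$ exceeds $\rho$:
\begin{align*}
U_\eps(Z,x,y) := \{y'\in Z: g(x,y')\ge-\eps-\rho\}\cup\{y\}.
\end{align*}

\begin{algo} \label{algo:core}
Input: $\eps\ge0$ and a finite set $Y^0\subset Y$. For $k=0,1,2,\dots$:
\begin{enumerate}
\item Find a $\ol{\delta}_k$-approximate solution $x^k$ of $\SIP_{-\eps}(Y^k)$ and test it, obtaining a strongest violator $y^k$.
\item If $x^k$ passes, stop. Otherwise choose a finite set $Y^{k+1}\subset Y$ containing $U_\eps(Y^k,x^k,y^k)$.
\end{enumerate}
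\end{algo}

\subsection{Termination result}

We impose the following condition on the parameters.

\begin{cond} \label{cond:params}
The sequences $(\ol{\delta}_k)$ and $(\ul{\delta}_k)$ tend to $0$. If $\rho=0$, then $\ol{\delta}_k=0$ for all large $k$.
\end{cond}

Condition~3.2 of~\cite{ScPo21} amounts to this condition together with $\sum_k\ol{\delta}_k<\infty$. Condition~\ref{cond:params} remains valid when either sequence of tolerances is replaced by a subsequence, and we use this without further comment.

\begin{lm} \label{lm:cuts}
Let Conditions~\ref{cond:data} and~\ref{cond:params} hold and let $\eps\ge0$. For every $k\in\N_0$, let $Y^k\subset Y$ be finite, let $x^k$ be a $\ol{\delta}_k$-approximate solution of $\SIP_{-\eps}(Y^k)$, let $y^k\in Y$, and assume that $Y^{k+1}\supset U_\eps(Y^k,x^k,y^k)$. Then
\begin{align*}
\liminf_{k\to\infty} g(x^k,y^k) \le -\eps.
\end{align*}
\end{lm}

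\begin{proof}
We first bound the increments of $f$ from below. Fix $M>\max g-\min g$ and put
\begin{align*}
\sigma_k := \min\{-\eps-g(x^k,y): y\in Y^k\setminus Y^{k+1}\},
\qquad t_k := \min\{1,\sigma_k/M\},
\end{align*}
where $\min\emptyset:=\infty$. Each of the finitely many discarded constraints has slack greater than $\rho$. Hence $t_k>0$ and $t_k\ge\min\{1,\rho/M\}$, and Condition~\ref{cond:params} gives $\ol{\delta}_k/t_k\to0$.

Let $m^k := (x^k+x^{k+1})/2$ and $z^k := x^k+t_k(m^k-x^k)$. For $y\in Y^k\cap Y^{k+1}$, the convex constraint $g(\cdot,y)\le-\eps$ holds at $x^k$ and $x^{k+1}$, and hence at $z^k$. For $y\in Y^k\setminus Y^{k+1}$, convexity gives $g(z^k,y)\le g(x^k,y)+t_kM\le-\eps$. So $z^k\in F_{-\eps}(Y^k)$, and therefore
\begin{align*}
-\ol{\delta}_k \le f(z^k)-f(x^k) \le t_k\big(f(m^k)-f(x^k)\big).
\end{align*}
In terms of $J(a,b) := f(a)+f(b)-2f((a+b)/2)$, this yields
\begin{align} \label{eq:increment}
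f(x^{k+1})-f(x^k) \ge J(x^k,x^{k+1}) - 2\ol{\delta}_k/t_k.
\end{align}

Now let $\eta>0$. On the compact set $\{(a,b,y)\in X\times X\times Y: g(a,y)-g(b,y)\ge\eta\}$ we have $a\ne b$, and so $J(a,b)>0$ by strict convexity. By continuity, $J(a,b)\ge\gamma_\eta$ on this set for some $\gamma_\eta>0$. Since $y^k\in Y^{k+1}$, we have $g(x^{k+1},y^k)\le-\eps$, and hence
\begin{align} \label{eq:gain}
g(x^k,y^k)\ge-\eps+\eta \quad\Longrightarrow\quad J(x^k,x^{k+1})\ge\gamma_\eta.
\end{align}
If the left-hand inequality held for all large $k$, then~\eqref{eq:increment} would give $f(x^{k+1})-f(x^k)\ge\gamma_\eta/2$ for all large $k$. This is impossible because $f$ is bounded.
\end{proof}

\begin{cor} \label{cor:core}
Under Conditions~\ref{cond:data} and~\ref{cond:params}, Algorithm~\ref{algo:core} has no infinite run with $\eps>0$.
\end{cor}

\begin{proof}
In an infinite run every $x^k$ fails its test, so $g(x^k,y^k)>-\ul{\delta}_k$ for all $k$. As $\ul{\delta}_k\to0$, this contradicts Lemma~\ref{lm:cuts}.
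\end{proof}

The requirement that Condition~\ref{cond:params} makes for $\rho=0$ cannot be omitted.

\begin{ex}
Let $X:=[0,2]^2$, $Y:=[0,1]$ and $f(x):=x_1^2+x_2^2$, with the single constraint function $g(x,y):=1-yx_1-(1-y)x_2$. Take $\eps:=1/2$, $\rho:=0$, exact feasibility tests and any tolerances $\ol{\delta}_k>0$. If $Y^k=\{1\}$, then $x^k:=(3/2+s,0)$ is an admissible iterate for small $s>0$. It fails the test with $y^k=0$, and the old constraint has slack $s$, so we may take $Y^{k+1}=\{0\}$. By symmetry, Algorithm~\ref{algo:core} can alternate between $\{1\}$ and $\{0\}$ forever. $\blacktriangleleft$
\end{ex}

\section{Approximate solutions from the sequential algorithm}

The sequential algorithm (Algorithms~4.1 and~4.2 of~\cite{ScPo21}) runs the core algorithm in stages, with a smaller restriction parameter in each stage.

\subsection{Sequential algorithm}

We describe a single stage first and then the outer loop.

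\begin{algo} \label{algo:stage}
Input: $r>1$, $\eps_0>0$ and a finite set $Y^0\subset Y$. For $k=0,1,2,\dots$:
\begin{enumerate}
\item If $F_{-\eps_k}(Y^k)=\emptyset$, put $\eps_{k+1}:=\eps_k/r$ and $Y^{k+1}:=Y^k$, and go to the next iteration.
\item Find a $\ol{\delta}_k$-approximate solution $x^k$ of $\SIP_{-\eps_k}(Y^k)$ and test it, obtaining a strongest violator $y^k$.
\item If $x^k$ passes, stop and return $(x^k,\eps_k)$. Otherwise put $\eps_{k+1}:=\eps_k$ and $Y^{k+1}:=U_{\eps_k}(Y^k,x^k,y^k)$.
\end{enumerate}
\end{algo}

\begin{algo} \label{algo:seq}
Input: $r>1$, $\eps_{0,0}>0$ and $m^*\in\N_0\cup\{\infty\}$. For $m=0,1,2,\dots$:
\begin{enumerate}
\item Run Algorithm~\ref{algo:stage} from $\eps_{m,0}$ and any finite subset of $Y$, with $(\ol{\delta}_{m+k})_{k}$ in place of $(\ol{\delta}_k)_k$. Call the result $(x^{(m)},\eps^{(m)})$.
\item If $m=m^*$, stop and return $x^{(m)}$. Otherwise put $\eps_{m+1,0}:=\eps^{(m)}/r$.
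\end{enumerate}
\end{algo}

\subsection{Finite termination at an approximate solution}

The first main result contains Theorem~4.4 of~\cite{ScPo21}.

\begin{thm} \label{thm:seq}
Let Conditions~\ref{cond:data} and~\ref{cond:params} hold and let~\eqref{eq:SIP} be strictly feasible, with $\eps^*>0$ as in~\eqref{eq:slater}. Given $\delta>0$, choose $m^*\in\N_0$ such that
\begin{align} \label{eq:m*}
\frac{\eps_{0,0}}{r^m}\le\eps^*, \qquad
\omega_f\Big(\diam X\cdot\frac{\eps_{0,0}}{r^m\eps^*}\Big)\le\frac{\delta}{2}, \qquad
\ol{\delta}_m\le\frac{\delta}{2} \qquad (m\ge m^*).
\end{align}
Then each of the stages $m=0,\dots,m^*$ of Algorithm~\ref{algo:seq} takes finitely many iterations, and $x^{(m^*)}$ is a $\delta$-approximate solution of~\eqref{eq:SIP}.
\end{thm}

\begin{proof}
Within a stage, the restriction parameter is divided by $r$ only when it exceeds $\eps^*$, and hence only finitely often. From then on, the stage is a run of Algorithm~\ref{algo:core} with a fixed positive parameter. By Corollary~\ref{cor:core}, it ends.

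The point $x^{(m^*)}$ has passed its test and so lies in $F_0(Y)$. It is also a $\ol{\delta}_{m^*+k}$-approximate solution of $\SIP_{-\eps}(Z)$ for some $k\in\N_0$, $Z\subset Y$ and $\eps\le\eps_{0,0}/r^{m^*}$. Lemma~\ref{lm:compare} with $\eta=0$ and~\eqref{eq:m*} give $f(x^{(m^*)})\le f(x)+\delta/2+\delta/2$ for all $x\in F_0(Y)$.
\end{proof}

\section{Approximate solutions from the simultaneous algorithm}

The simultaneous algorithm (Algorithm~5.1 of~\cite{ScPo21}) maintains a lower iterate $\check{x}^k$ for the unrestricted problem and an upper iterate $\hat{x}^k$ for a restricted one. The gap between their objective values enters the stopping rule.

\subsection{Simultaneous algorithm}

\begin{algo} \label{algo:sim}
Input: $r>1$, $\eps_0>0$, $\delta^*>0$ and finite sets $\check{Y}^0,\hat{Y}^0\subset Y$. For $k=0,1,2,\dots$:
\begin{enumerate}
\item Find a $\ol{\delta}_k$-approximate solution $\check{x}^k$ of $\SIP_0(\check{Y}^k)$ and test it, obtaining a strongest violator $\check{y}^k$.
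\item If $F_{-\eps_k}(\hat{Y}^k)\ne\emptyset$, do the same for $\SIP_{-\eps_k}(\hat{Y}^k)$, obtaining $\hat{x}^k$ and $\hat{y}^k$.
\item Carry out the first of the following alternatives that applies. Those of $\eps_k$, $\check{Y}^k$, $\hat{Y}^k$ that it does not update are passed on unchanged.
\begin{enumerate}
\item[(a)] If $F_{-\eps_k}(\hat{Y}^k)=\emptyset$, put $\eps_{k+1}:=\eps_k/r$.
\item[(b)] If $f(\hat{x}^k)>f(\check{x}^k)+\delta^*$, put $\eps_{k+1}:=\eps_k/r$ and $\check{Y}^{k+1}:=U_0(\check{Y}^k,\check{x}^k,\check{y}^k)$.
\item[(c)] If $\hat{x}^k$ fails its test, put $\hat{Y}^{k+1}:=U_{\eps_k}(\hat{Y}^k,\hat{x}^k,\hat{y}^k)$.
\item[(d)] Stop and return $\hat{x}^k$.
\end{enumerate}
\end{enumerate}
\end{algo}

\subsection{Finite termination at an approximate solution}

The second main result contains Theorem~5.2 of~\cite{ScPo21}, where the strict inequality $\sup_k\ol{\delta}_k<\delta/2$ is assumed.

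\begin{thm} \label{thm:sim}
Let Conditions~\ref{cond:data} and~\ref{cond:params} hold and let~\eqref{eq:SIP} be strictly feasible. Let $\delta>0$ and $\sup_k\ol{\delta}_k\le\delta/2$. Then Algorithm~\ref{algo:sim} with $\delta^*:=\delta/2$ stops after finitely many iterations and returns a $\delta$-approximate solution of~\eqref{eq:SIP}.
\end{thm}

\begin{proof}
Assume that the algorithm runs forever. If all late iterations were of type~(c), their upper iterates would form an infinite run of Algorithm~\ref{algo:core} with a fixed $\eps>0$, contrary to Corollary~\ref{cor:core}. So (a) or (b) occurs infinitely often, and $\eps_k\to0$. With $\eps^*$ as in~\eqref{eq:slater}, we can therefore choose first $\eta\in(0,\eps^*/3]$ and then $N\in\N_0$ such that
\begin{align*}
\omega_f(\diam X\cdot3\eta/\eps^*)\le\delta/4
\qquad\text{and}\qquad
\eps_k\le\eta,\quad \ul{\delta}_k\le\eta,\quad \ol{\delta}_k\le\delta/4 \quad (k\ge N).
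\end{align*}
For $k\ge N$, type~(a) is impossible because $\eps_k\le\eps^*$. Hence the iterations $k\ge N$ of type~(b) form an infinite sequence $k_0<k_1<\dotsb$. No other type changes the lower discretization, so
\begin{align*}
\check{Y}^{k_{l+1}} = U_0(\check{Y}^{k_l},\check{x}^{k_l},\check{y}^{k_l}) \qquad (l\in\N_0).
\end{align*}
Lemma~\ref{lm:cuts} with $\eps=0$, applied along this sequence, provides a $k=k_l$ with $g(\check{x}^k,\check{y}^k)\le\eta$. Then $G(\check{x}^k)\le2\eta$ by~\eqref{eq:test}, and Lemma~\ref{lm:compare} yields
\begin{align*}
f(\hat{x}^k) \le f(\check{x}^k)+\omega_f(\diam X\cdot3\eta/\eps^*)+\ol{\delta}_k \le f(\check{x}^k)+\delta/2.
\end{align*}
So iteration $k$ is not of type~(b), a contradiction.

Thus the algorithm reaches~(d) in some iteration $k$. There $\hat{x}^k$ has passed its test and lies in $F_0(Y)$. Every $x\in F_0(Y)$ belongs to $F_0(\check{Y}^k)$, whence
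\begin{align*}
f(\hat{x}^k)\le f(\check{x}^k)+\delta/2\le f(x)+\ol{\delta}_k+\delta/2\le f(x)+\delta.
\end{align*}
This proves the theorem.
\end{proof}

\section{Convergence of infinite runs}

The proofs of the main theorems are now complete, and they did not use convergence of the iterates. As a supplement, we show that the two convergence results of~\cite{ScPo21} (Corollaries~3.5 and~4.5 there) also hold without summable tolerances. If~\eqref{eq:SIP} is feasible, it has exactly one solution $x^*$, by compactness and strict convexity.

\begin{cor}
Let Conditions~\ref{cond:data} and~\ref{cond:params} hold.
\begin{itemize}
\item[(i)] If~\eqref{eq:SIP} is feasible, then $x^k\to x^*$ in every infinite run of Algorithm~\ref{algo:core} with $\eps=0$.
\item[(ii)] If~\eqref{eq:SIP} is strictly feasible, then $x^{(m)}\to x^*$ in Algorithm~\ref{algo:seq} with $m^*=\infty$.
\end{itemize}
\end{cor}

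\begin{proof}
(i) Let $\ell:=\liminf_k f(x^k)$. Choose an infinite set $K\subset\N_0$ along which $f(x^{k+1})\to\ell$ and $x^k$ converges to some $a\in X$. Then $f(a)\ge\ell$, while~\eqref{eq:increment} gives
\begin{align*}
0\le\limsup_{k\in K}J(x^k,x^{k+1})\le\ell-f(a).
\end{align*}
So $f(a)=\ell$ and $J(x^k,x^{k+1})\to0$ along $K$. By~\eqref{eq:gain} and~\eqref{eq:test}, $\limsup_{k\in K}G(x^k)\le0$. Hence $a\in F_0(Y)$ and $\ell\ge f(x^*)$. Since $(x^k+x^*)/2\in F_0(Y^k)$, we also have
\begin{align*}
J(x^k,x^*)\le f(x^*)-f(x^k)+2\ol{\delta}_k \qquad (k\in\N_0).
\end{align*}
The upper limit of the right-hand side is $f(x^*)-\ell\le0$. So $J(x^k,x^*)\to0$, and by strict convexity $x^*$ is the only accumulation point of $(x^k)$ in the compact set $X$.

(ii) By Theorem~\ref{thm:seq}, for each $\delta>0$ all $x^{(m)}$ with large $m$ are $\delta$-approximate solutions of~\eqref{eq:SIP}. Every accumulation point therefore solves~\eqref{eq:SIP} and equals $x^*$.
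\end{proof}

\begin{thebibliography}{99}

\bibitem{BiTo26} G. Bigi, R. Tomassini: \emph{Exact penalty methods with adaptive discretization for nonsmooth semi-infinite optimization.} arXiv:2611.03920 (2026)

\bibitem{BlFa76} J.W. Blankenship, J.E. Falk: \emph{Infinitely constrained optimization problems.} J. Optim. Theory Appl.~\textbf{19} (1976), 261--281

\bibitem{DjMi17} H. Djelassi, A. Mitsos: \emph{A hybrid discretization algorithm with guaranteed feasibility for the global solution of semi-infinite programs.} J. Glob. Optim.~\textbf{68} (2017), 227--253

\bibitem{EaZa71} B.C. Eaves, W.I. Zangwill: \emph{Generalized cutting plane algorithms.} SIAM J. Control~\textbf{9} (1971), 529--542

\bibitem{Mi11} A. Mitsos: \emph{Global optimization of semi-infinite programs via restriction of the right-hand side.} Optimization~\textbf{60} (2011), 1291--1308

\bibitem{OkHaFu12} T. Okuno, S. Hayashi, M. Fukushima: \emph{A regularized explicit exchange method for semi-infinite programs with an infinite number of conic constraints.} SIAM J. Optim.~\textbf{22} (2012), 1009--1028

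\bibitem{OuCe25} A. Oustry, M. Cerulli: \emph{Convex semi-infinite programming algorithms with inexact separation oracles.} Optim. Lett.~\textbf{19} (2025), 437--462

\bibitem{ScPo21} J. Schmid, M. Poursanidis: \emph{Approximate solutions of convex semi-infinite optimization problems in finitely many iterations.} arXiv:2105.08417 (2021)

\bibitem{To70} D.M. Topkis: \emph{Cutting-plane methods without nested constraint sets.} Oper. Res.~\textbf{18} (1970), 404--413

\bibitem{ZhWuLo10} L. Zhang, S.-Y. Wu, M.A. L\'opez: \emph{A new exchange method for convex semi-infinite programming.} SIAM J. Optim.~\textbf{20} (2010), 2959--2977

\end{thebibliography}

\end{document}
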